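# Approximate and Exact Enumeration of Rule Models with an Optimal Number of Learner Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner for rule lists or rule sets can produce many alternative models when it is run on different subsets of the candidate rules. Hara and Ishihata (2018) proved that, for an $\alpha$-approximate learner, these models can be enumerated in an order that is correct up to the factor $\alpha$. Their theorem does not bound the number of calls to the learner, and we show that their algorithm can spend $2^k-1$ calls on $k$ models of at most two rules. We give a deterministic algorithm with the same order guarantee, under the same assumption, that finds the first $k$ models with $(C\lceil k/d\rceil)^{(d+1)/2}$ calls. Here $d$ bounds the number of rules in a model and $C$ is an absolute constant. The bound does not depend on the number of candidate rules, on the data, or on $\alpha$. We also prove that $(k/4d)^{(d+1)/2}-1$ calls are necessary, even for randomized algorithms with an exact rule list learner. The optimal number of calls is therefore $\Theta(k^{(d+1)/2})$ for every fixed $d\ge2$. A variant of the algorithm produces the exact order from an approximate learner, without assuming submodularity.

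## 1 Introduction

**Background and Motivation** A dataset often admits several short rule models of similar quality. Seeing them side by side lets a user pick one that agrees with domain knowledge, and shows which explanations the data cannot separate.

Hara and Ishihata (2018) obtain such a list from an existing learner by withholding some candidate rules and learning again. Their algorithm follows Lawler (1972) and the Lasso enumeration of Hara and Maehara (2017). Their main result (Theorem 4) is that an $\alpha$-approximate learner gives an *$\alpha$-correct* enumeration: each model has at least $\alpha$ times the value of every later one.

Every call to the learner solves a training problem, so the number of calls is the natural measure of cost. It is hard to control because many different calls can return the same model. Lawler's method avoids this by forcing elements into the solution, but a rule learner only lets us withhold them.

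**Contributions** Let $d\ge 2$ bound the number of rules in a model.

1. We give a deterministic $\alpha$-correct algorithm whose first $k$ outputs take at most $(C\lceil k/d\rceil)^{(d+1)/2}$ calls, simultaneously for all $k$ (Section 4).
2. We give a 1-correct algorithm that needs only an approximate learner and allows any objective. It obeys the same bound, with $k$ replaced by the number of models whose value is at least $\alpha$ times the $k$-th best (Section 5).
3. We prove that the first bound is optimal up to the value of $C$. We also show that improving the factor $\alpha$ requires essentially exhaustive search, and that the earlier algorithm can need exponentially many calls (Section 6).

We know of no earlier bound for this problem that is polynomial in $k$ with an optimal exponent. Kanamori et al. (2019) apply the same enumeration scheme to support vector machines. They point out that repeated answers obstruct an output-sensitive analysis, and they bound the cost per heap extraction instead. Mata, Kanamori, and Arimura (2022) state a running time for the scheme that amounts to $O(dk)$ calls. Section 6 shows that this count fails in the worst case once repeated answers are included. Their own enumerator for rule lists searches inside the model class, as does that of Heile et al. (2026) for decision trees. Approximate orders go back to Fagin, Lotem, and Naor (2003); see Kobayashi, Kurita, and Wasa (2020) for later work.

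The closest techniques come from learning a hidden hypergraph with $k$ edges of size at most $d$ on $J$ vertices by edge-detecting queries. Angluin and Chen (2006; 2008) proved a lower bound of $\Omega((2k/d)^{d/2})$. Abasi, Bshouty, and Mazzawi (2014) gave a deterministic upper bound of $O((3e)^d(dk)^{d/2+1.5}+dk\log J)$, and a randomized one whose main term is of order $k^{d/2+1}\log k$ for fixed $d$. In that problem no edge contains another, all edges are to be found, and order plays no role. Here supports can be nested, and we must certify the first $k$ members of a possibly much larger family.

We borrow two ideas from Abasi, Bshouty, and Mazzawi: treating frequent elements separately, and deleting one element from each known set that a query contains. Our lower bound extends the disjoint-clique construction of Angluin and Chen.

**Settings and Notations** We write $[n]=\{1,\dots,n\}$, and $\mathbb I(\cdot)$ for an indicator. A training example consists of an itemset $x$ and a label in $\{0,1\}$. The candidate itemsets form a set $T=\{t_1,\dots,t_J\}$, and $t\in T$ *matches* $x$ if $t\subseteq x$.

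## 2 Preliminaries

A model $m$ has an objective value $f(m)$ and a support $\mathrm{supp}(m)\subseteq T$, the set of itemsets it uses. For $S\subseteq T$, let $\mathcal F_S$ be the set of feasible models with support in $S$. We take $\mathcal F_\emptyset$ to be nonempty. Learning from $S$ is the problem $\max_{m\in\mathcal F_S}f(m)$. Our algorithms use nothing else about the models. The two main examples are as follows.

**Rule List** A rule list is a sequence of $I$ rules, each consisting of an itemset of $T$ and a label, followed by a default label. It predicts the label of the first matching rule, or the default if no rule matches. The default is not part of the support. On $N$ examples, the objective of CORELS (Angelino et al. 2017), written for maximization, is

$$f(m)=\frac{\#\{\text{examples that } m \text{ classifies correctly}\}}{N}-\rho I. \tag{1}$$

**Rule Set** A rule set consists of at most $d$ itemsets and predicts 1 when one of them matches. If $f$ is the fraction of positive examples covered, the greedy method has approximation ratio $1-1/e$ (Nemhauser, Wolsey, and Fisher 1978).

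## 3 Problem Formulation

We use the formulation of Hara and Ishihata (2018). A *call* gives a set $S\subseteq T$ to the learner, which answers with a model $\mathtt{Alg}(S)\in\mathcal F_S$ and its value.

**Assumption 1.** For some $\alpha\in[0,1]$ and all $S,S'\subseteq T$:

(i) $f(\mathtt{Alg}(S))\ge\alpha f(m)$ for every $m\in\mathcal F_S$.

(ii) If $\mathrm{supp}(\mathtt{Alg}(S))\subseteq S'\subseteq S$, then $\mathtt{Alg}(S')=\mathtt{Alg}(S)$.

Let $\mathcal M_{\rm all}=\{\mathtt{Alg}(S):S\subseteq T\}$. Every $m\in\mathcal M_{\rm all}$ satisfies $f(m)\ge\alpha f(m)$ by (i), and $m=\mathtt{Alg}(\mathrm{supp}(m))$ by (ii). In particular, different models in $\mathcal M_{\rm all}$ have different supports. Applying (ii) again gives, for $m\in\mathcal M_{\rm all}$,

$$\mathrm{supp}(\mathtt{Alg}(S))\subseteq\mathrm{supp}(m)\subseteq S\quad\Longrightarrow\quad m=\mathtt{Alg}(S). \tag{2}$$

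Throughout, $d\ge2$ is a known integer upper bound on the support sizes in $\mathcal M_{\rm all}$. This excludes no learner, since $d=\max\{2,J\}$ is always valid.

**Problem 2 (Model Enumeration).** Given $T$ and $d$, and accessing the instance only through calls, output each model of $\mathcal M_{\rm all}$ once, in exactly or approximately descending order of value.

**Definition 3 (Correctness; Hara and Ishihata 2018).** A sequence $m^{(1)},m^{(2)},\dots$ is *$\alpha$-correct* if it satisfies:

- Necessity: $f(m^{(k)})\ge\alpha f(m^{(\ell)})$ whenever $k<\ell$.
- Sufficiency: it contains every $m\in\mathcal M_{\rm all}$ such that $\alpha f(m)>f(m^{(k)})$ for some $k$.

An algorithm is $\alpha$-correct if every prefix of its output is. Both conditions follow from

$$f(m^{(k)})\ge\alpha f(m)\quad\text{for all $k$ and all } m\in\mathcal M_{\rm all}\setminus\{m^{(1)},\dots,m^{(k)}\}. \tag{3}$$

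Table 1 summarizes the results.

*Table 1: Calls for the first $k$ models. $R_k$ counts the models in $\mathcal M_{\rm all}$ whose value is at least $\alpha$ times the $k$-th best.*

| Algorithm | Order | Number of calls |
|---|---|---|
| Hara and Ishihata's approximate algorithm | $\alpha$-correct | can be $2^k-1$ for $d=2$ |
| Section 4 | $\alpha$-correct | at most $(C\lceil k/d\rceil)^{(d+1)/2}$ |
| Section 5 | 1-correct | at most $(C\lceil R_k/d\rceil)^{(d+1)/2}$ |
| Any algorithm, worst case (Section 6) | arbitrary | at least $(k/4d)^{(d+1)/2}-1$ |

## 4 Approximate Enumeration Algorithm

The algorithm of this section works for every learner satisfying Assumption 1 and does not need to know $\alpha$.

**Pros.** It is deterministic, and its worst-case number of calls is optimal.

**Cons.** Its bookkeeping takes time and memory exponential in $d$, and the constant $C$ from our analysis is large.

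The algorithm runs in stages $K=1,2,4,\dots$. It keeps the set $\mathcal D$ of all *discovered* models, that is, all answers received so far. These are sorted by descending value, with ties resolved in favor of the earlier discovery. In stage $K$, the first $\min\{K,|\mathcal D|\}$ of them are the *leaders*, and the others are *retired*. A retired model stays retired until the stage ends.

A stage maintains *seeds*: small subsets of $T$ that may be contained in the support of a good undiscovered model. Each call is *assigned* some seeds contained in its input. A call with answer $m$ *closes* an assigned seed $Z$ if $\mathrm{supp}(m)\subseteq Z$ or if $m$ is retired. The second condition may become true only later. A seed that no call has closed is *open*. For a closed seed $Z$, let $S_Z$ be the input of one call that closes it.

To save calls, we choose inputs that serve many seeds whichever leader is returned.

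**Definition 4 (Productive Set).** Let $\mathcal B$ and $\mathcal U$ be families of subsets of $T$. A set $S\subseteq T$ is *$\delta$-productive* for $(\mathcal B,\mathcal U)$ if, for every $B\in\mathcal B\cup\{\emptyset\}$ with $B\subseteq S$, at least $\delta$ sets $Z\in\mathcal U$ satisfy $B\subseteq Z\subseteq S$.

Stage $K$ uses the parameters

$$q=\left\lceil\sqrt{K/d}\right\rceil,\qquad Q=256^d\,q^{d+1},$$

$$\theta(u)=\max\left\{1,\left\lfloor \frac{(u/Q)^{1/(2d)}}{d}\right\rfloor\right\},\qquad \delta(u)=\max\left\{1,\left\lfloor\frac{\theta(u)\,u}{Q}\right\rfloor\right\}.$$

We have $K\le dq^2$. If $u\le K^d$, then $(u/Q)^{1/(2d)}\le\sqrt{K/q}\le\sqrt{dq}$, and so

$$\theta(u)^2\le q. \tag{4}$$

**Algorithm 1** Approximate Enumeration

```
1: 𝒟 ← ∅, ℳ ← ∅
2: for K = 1, 2, 4, ... do
3:     Search(K)
4:     while |ℳ| < min{K, |𝒟|} do
5:         output the first model of 𝒟 \ ℳ and add it to ℳ
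6:     if |𝒟| ≤ K then stop
```

**Procedure** Search($K$)

```
 1: 𝒵_0 ← {∅}
 2: for j = 0, 1, ..., d do                        /* level j */
 3:     while 𝒵_j has an open seed do              /* one round */
 4:         𝒰 ← the open seeds of 𝒵_j,  u ← |𝒰|,  δ ← δ(u)
 5:         repeat
 6:             ℬ ← the supports of the leaders
 7:             S ← a δ-productive set for (ℬ, 𝒰) with |T \ S| ≤ K
 8:             m ← Alg(S)
 9:             B ← supp(m) if m is already a leader, else ∅
10:             remove δ seeds Z with B ⊆ Z ⊆ S from 𝒰
                    and assign them to this call
11:             𝒟 ← 𝒟 ∪ {m}
12:         until 𝒰 = ∅, or u ≥ Q and |𝒰| < u/2
13:     𝒵_{j+1} ← { Z ∪ {t} : Z ∈ 𝒵_j, t ∈ T \ S_Z }
```

By induction, $\mathcal Z_j$ consists of at most $K^j$ sets of size $j$.

The key step is line 7. Because $\delta(u)$ grows faster than linearly in $u$, rounds with more open seeds need fewer calls. The costs of the rounds then form a geometric series, and no logarithmic factor is lost.

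**Query Selection** We first show that line 7 can be carried out. The first lemma finds many seeds that share a core $H$, outside of which the members of $\mathcal B$ overlap little. Its encoding is in the style of Kleitman and Winston (1982).

**Lemma 5.** Let $\mathcal B$ be a family of at most $K$ subsets of $T$, and let $\mathcal U$ be a nonempty family of subsets of $T$ of size at most $d$. In polynomial time one can find disjoint sets $H,A\subseteq T$ and a family $\mathcal U'\subseteq\mathcal U$ with $|\mathcal U'|\ge e^{-3d}q^{-|H|}|\mathcal U|$ such that:

(a) $H\subseteq Z\subseteq H\cup A$ for every $Z\in\mathcal U'$;

(b) each $t\in A$ lies in at most $q$ members of $\mathcal B'=\{B\in\mathcal B:B\subseteq H\cup A\}$;

(c) if $B\in\mathcal B$ and $B\subseteq Z\in\mathcal U'$, then $|B\setminus H|\le1$.

*Proof.* For each $Z\in\mathcal U$, start from $H=\emptyset$ and $A=T$, and perform two steps.

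1. While some $t\in A$ violates (b), remove the first such $t$ from $A$. If $t\in Z$, add it to $H$ and write the symbol 1. Otherwise write 0.
2. While some $B\in\mathcal B$ has $B\subseteq Z$ and $|B\setminus H|\ge2$, select the first such $B$ and move $B\setminus H$ from $A$ to $H$.

Both steps maintain $H\subseteq Z\subseteq H\cup A$. Step 2 leaves $H\cup A$ unchanged and so preserves (b). The final pair $(H,A)$ therefore satisfies (a)–(c) for $Z$. This pair is determined by the *record* of $Z$, which consists of the word written in step 1 and the set of members selected in step 2.

Each 0 removes more than $q$ members from $\mathcal B'$, so a word has at most $K/q\le dq$ zeros. It has at most $d$ ones, and hence length at most $2dq$. The symbols written so far determine whether step 1 continues, so no word is a proper prefix of another. A word is thus determined by the positions of its ones.

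Consequently, at most $\frac{(2dq)^i}{i!}\cdot\frac{(dq^2)^r}{r!}$ records have $i$ ones and $r$ selected members. Each of them has $|H|\ge i+2r$. Therefore

$$\sum_{\text{records}}q^{-|H|}\le\sum_{i,r\ge0}\frac{(2d)^i}{i!}\cdot\frac{d^r}{r!}=e^{3d}.$$

So some record is shared by at least $e^{-3d}q^{-|H|}|\mathcal U|$ members of $\mathcal U$. Let $\mathcal U'$ consist of these members. □

**Lemma 6.** Let $1\le u\le K^d$. Let $\mathcal B$ be a family of at most $K$ sets of size at most $d$. Let $\mathcal U$ be a nonempty family of sets of one size $j\le d$, with $|\mathcal U|\ge u/2$ if $u\ge Q$. Then a $\delta(u)$-productive set $S$ with $|T\setminus S|\le K$ can be computed deterministically in time polynomial in $|\mathcal U|$, $K$, $J$ and $d$.

*Proof.* It is enough to find any $\delta(u)$-productive set $S_0$. Given one, pick an element of $B\setminus S_0$ for each $B\in\mathcal B$ not contained in $S_0$, and let $S$ be $T$ without the picked elements. Then $S\supseteq S_0$, and the two sets contain the same members of $\mathcal B$. Hence $S$ is as required.

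If $u<Q$, then $\delta(u)=1$ and any member of $\mathcal U$ serves as $S_0$. Assume from now on that $\Lambda:=u/Q\ge1$. Write $\theta=\theta(u)$ and $\delta=\delta(u)$, so that $\delta\le\theta\Lambda$.

Apply Lemma 5. Put $\ell=j-|H|$ and $\mathcal Y=\{Z\setminus H:Z\in\mathcal U'\}$, a family of $\ell$-subsets of $A$. Since $\frac12(256/e^3)^d\ge8^d$ for $d\ge2$,

$$|\mathcal Y|\ge8^d\Lambda\, q^{\ell+1}. \tag{5}$$

In particular $\ell\ge1$.

*Step 1: sampling probabilities.* For $t\in A$, let $\deg(t)\le q$ be the number of members of $\mathcal B'$ containing $t$. Call $t$ *light* if $\deg(t)\le q/\theta^2$, and *heavy* otherwise. Call $t$ a *pivot* if $B\setminus H=\{t\}$ for some $B\in\mathcal B'$. There are at most $dK\theta^2/q\le(d\theta)^2q$ heavy elements and at most $K\le dq^2$ pivots. Define

$$p_t=\frac1{2q}\cdot\begin{cases}1&\text{if $t$ is heavy,}\\ \theta&\text{if $t$ is a light pivot,}\\ \theta^2&\text{if $t$ is light and not a pivot.}\end{cases}$$

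Then $p_t\deg(t)\le1/2$, and $p_t\le1/2$ by (4).

Call $Y\in\mathcal Y$ *rich* if $\prod_{t\in Y}p_t\ge\theta^2(2q)^{-\ell}$. We claim that at least half of the sets in $\mathcal Y$ are rich. If $\theta=1$, all are. If $\theta>1$, then $(d\theta)^{2d}\le\Lambda$, and a set that is not rich consists of heavy elements and at most one light pivot. The number of such sets is at most

$$\big((d\theta)^2q\big)^\ell+dq^2\big((d\theta)^2q\big)^{\ell-1}\le2(d\theta)^{2d}q^{\ell+1}\le2\Lambda q^{\ell+1}.$$

By (5), this is at most $|\mathcal Y|/2$.

*Step 2: survival.* Call $B\in\mathcal B'$ *long* if $|B\setminus H|\ge2$. The *mark* of a long $B$ is a fixed element of $B\setminus H$ with the largest probability $p_t$.

Let $Y\in\mathcal Y$. For every long $B$ whose mark lies in $Y$, choose a *witness* in $B\setminus(H\cup Y)$, which exists by Lemma 5(c). Let $W_Y$ be the set of these witnesses.

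Form a random set $R\subseteq A$ by including each $t$ independently with probability $p_t$. Say that $Y$ *survives* if $Y\subseteq R$ and $W_Y\cap R=\emptyset$.

An element $t\in Y$ is the mark of at most $\deg(t)$ members, and each of their witnesses has probability at most $p_t$. The product of $1-p_w$ over these witnesses $w$ is thus at least $1-p_t\deg(t)\ge1/2$. It follows that $\prod_{w\in W_Y}(1-p_w)\ge2^{-\ell}$. As $W_Y$ is disjoint from $Y$, a rich set survives with probability at least $\theta^2(4q)^{-\ell}$.

Let $\sigma(R)$ be the number of surviving sets, and let $\pi(R)$ be the number of pivots in $R$. By (5),

$$\mathbb E[\sigma(R)]\ge\tfrac12\,8^d\Lambda q^{\ell+1}\cdot\theta^2(4q)^{-\ell}\ge2^{d-1}\Lambda\theta^2q\ge\delta\cdot d\theta q.$$

On the other hand,

$$\mathbb E[\pi(R)+1]\le dq^2\cdot\frac{\theta}{2q}+1\le d\theta q.$$

So $\sigma(R)-\delta(\pi(R)+1)$ has nonnegative expectation. It is a linear combination of indicators of conjunctions of independent bits, and its conditional expectations can be computed in polynomial time. The method of conditional expectations (Alon and Spencer 2016) therefore finds a set $R$ with $\sigma(R)\ge\delta(\pi(R)+1)$.

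*Step 3: cleaning.* Obtain $R'$ from $R$ by deleting the mark of every long $B$ with $B\setminus H\subseteq R$. A surviving set loses no element, because its witnesses lie outside $R$. Hence

$$|\{Y\in\mathcal Y:Y\subseteq R'\}|\ge\delta(\pi(R')+1). \tag{6}$$

Next, while some pivot of $R'$ lies in fewer than $\delta$ of the sets counted in (6), delete it from $R'$. A deletion lowers the left side by less than $\delta$ and the right side by $\delta$, so (6) remains true.

Let $S_0=H\cup R'$. By (6), $S_0$ contains at least $\delta$ members of $\mathcal U'$, all of which contain $H$. This verifies Definition 4 for every $B\subseteq H$, including $B=\emptyset$. Any other $B\in\mathcal B$ inside $S_0$ belongs to $\mathcal B'$ and is not long. So $B\setminus H$ is a single pivot of $R'$. That pivot lies in at least $\delta$ members of $\mathcal U'$ inside $S_0$, and each of them contains $B$. □

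**Correctness** The next two lemmas give the guarantee and the cost of one stage.

**Lemma 7.** When Search($K$) ends, for every $m\in\mathcal M_{\rm all}\setminus\mathcal D$ there is a retired model $m'$ with $f(m')\ge\alpha f(m)$.

*Proof.* Suppose that $m$ is a counterexample, and let $X=\mathrm{supp}(m)$. We show by induction that $X$ contains a member of $\mathcal Z_j$ for $j=0,\dots,d+1$. This contradicts $|X|\le d$.

The case $j=0$ is trivial. Let $j\le d$ and $X\supseteq Z\in\mathcal Z_j$, and put $m'=\mathtt{Alg}(S_Z)$. Suppose that $X\subseteq S_Z$. Since this call closes $Z$, there are two cases.

- If $\mathrm{supp}(m')\subseteq Z$, then (2) gives $m=m'\in\mathcal D$.
- If $m'$ is retired, then Assumption 1(i) gives $f(m')\ge\alpha f(m)$.

Both contradict the choice of $m$. So there is some $t\in X\setminus S_Z$, and $X$ contains $Z\cup\{t\}\in\mathcal Z_{j+1}$. □

**Lemma 8.** Search($K$) ends after at most $50d^3Q$ calls.

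*Proof.* Say that a call is *pending* if it does not currently close all the seeds assigned to it. We first show that at most $K$ calls are pending at any time.

The answer of a pending call is not retired, so it is currently a leader. It was not a leader just before the call, since then lines 9–10 would have assigned only seeds containing its support. It was not retired before the call either, since retirement is permanent. So this call discovered it. Different pending calls therefore have different leaders as answers, which proves the claim.

Now fix a level. The number of open seeds never increases within it. Call a round *large* if $u\ge Q$, and *small* otherwise.

After a large round, every open seed was either left unassigned in that round or assigned to a call of that round that is pending. By (4) and $d\ge2$,

$$K\delta(u)\le\frac{dq^2\sqrt q}{256^dq^{d+1}}\,u\le\frac u4.$$

So at most $u/2+u/4=3u/4$ seeds remain open. Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, the number of calls in the round is at most

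$$\frac{u}{\delta(u)}\le\frac{2Q}{\theta(u)}\le4dQ\left(\frac Qu\right)^{1/(2d)}.$$

Number the large rounds backwards as $i=0,1,\dots$. Round $i$ has $u\ge(4/3)^iQ$. Using $(3/4)^x\le1-x/4$ for $x\in[0,1]$, the total number of calls in large rounds is at most

$$4dQ\sum_{i\ge0}(3/4)^{i/(2d)}\le32d^2Q.$$

A small round gives each open seed a call of its own. The first small round makes fewer than $Q$ calls. A seed that is open after $r\ge1$ small rounds has $r$ pending calls of its own, so there are at most $K/r$ such seeds. In particular, none is open after $K+1$ small rounds. The total number of calls in small rounds is thus at most

$$Q+\sum_{r=1}^K\frac Kr\le Q+2K^{3/2}\le Q+2d^{3/2}q^3\le2Q.$$

Summing over the levels gives $(d+1)(32d^2+2)Q\le50d^3Q$. □

**Theorem 9.** Under Assumption 1, Algorithm 1 outputs every model of $\mathcal M_{\rm all}$ exactly once and is $\alpha$-correct. There is an absolute constant $C$ such that, for every $k\le|\mathcal M_{\rm all}|$, the first $k$ outputs take at most

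$$\big(C\lceil k/d\rceil\big)^{(d+1)/2}$$

calls and $(2k)^{O(d)}\mathrm{poly}(J)$ further operations. For $k=|\mathcal M_{\rm all}|$, the algorithm also stops within these bounds.

*Proof.* *Order.* When line 5 of Algorithm 1 outputs $m^{(k)}$, fewer than $\min\{K,|\mathcal D|\}$ models have been output, so $m^{(k)}$ is a leader. Let $m\in\mathcal M_{\rm all}$ be a model not yet output. If $m\in\mathcal D$, then $f(m^{(k)})\ge f(m)\ge\alpha f(m)$. Otherwise Lemma 7 gives a retired $m'$ with $f(m^{(k)})\ge f(m')\ge\alpha f(m)$. This proves (3), and with it necessity and sufficiency.

*Completeness.* If $|\mathcal D|\le K$ after Search($K$), then no model is retired, and Lemma 7 gives $\mathcal D=\mathcal M_{\rm all}$. The algorithm then outputs the remaining models and stops. This happens as soon as $K\ge|\mathcal M_{\rm all}|$. Every earlier stage $K$ ends with exactly $K$ models output in total.

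*Cost.* The $k$-th output occurs in a stage with $K<2k$. At most $d$ stages have $K\le d$, and in these $q=1$. In the other stages $q^2\le4K/d$. By Lemma 8, the number of calls is at most

$$50d^3\,256^d\left(d+2(8k/d)^{(d+1)/2}\right),$$

which has the stated form. Each seed family has at most $K^{d+1}$ members, so the bound on further operations follows from Lemma 6. □

**Applications** For rule lists, an exact optimizer of (1) that resolves ties by a fixed order satisfies Assumption 1 with $\alpha=1$. One can take $d$ to be the length limit, or $\max\{2,\lfloor1/\rho\rfloor\}$ if $\rho>0$. For rule sets, the greedy method with a fixed tie-breaking order gives $\alpha=1-1/e$. In both cases, models of at most two rules need $O(k^{3/2})$ calls, and models of at most three rules need $O(k^2)$.

The algorithm of Hara and Ishihata may be cheaper on easy instances. It also satisfies (3), because it is complete and $\alpha$-correct. One can therefore alternate calls between the two algorithms and output each model when either first reports it. The merged sequence satisfies (3) and uses at most twice as many calls as the cheaper algorithm.

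## 5 Exact Enumeration Algorithm

Hara and Ishihata obtain the exact order either from an exact learner or from a separate search that requires a submodular objective. Lemma 7 gives the exact order from any learner with a known ratio $\alpha>0$.

**Pros.** The order is exact for every objective function.

**Cons.** The cost depends on the number of nearly optimal models, which can be much larger than $k$.

The algorithm holds each model back until no undiscovered model can be better.

**Algorithm 2** Exact Enumeration

```
1: 𝒟 ← ∅, ℳ ← ∅
2: for K = 1, 2, 4, ... do
3:     Search(K)
4:     if |𝒟| ≤ K then output 𝒟 \ ℳ in descending order and stop
5:     λ ← the largest value of a retired model
6:     output all m ∈ 𝒟 \ ℳ with α f(m) ≥ λ in descending order,
           and add them to ℳ
```

**Correctness** Let $f_k$ be the $k$-th largest value in $\mathcal M_{\rm all}$, counted with multiplicity, and let $R_k=|\{m\in\mathcal M_{\rm all}:f(m)\ge\alpha f_k\}|$.

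**Theorem 10.** Under Assumption 1 with $\alpha>0$, Algorithm 2 outputs every model of $\mathcal M_{\rm all}$ exactly once and is 1-correct. Its first $k$ outputs take at most $(C\lceil R_k/d\rceil)^{(d+1)/2}$ calls.

*Proof.* When line 4 applies, $\mathcal D=\mathcal M_{\rm all}$ by Lemma 7. This happens once $K\ge|\mathcal M_{\rm all}|$. A model output in line 6 has value at least $\lambda/\alpha$, so by Lemma 7 it is at least as good as every undiscovered model. It is also a best discovered model among those not yet output. Hence (3) holds with factor 1.

For the cost, suppose that the algorithm reaches line 5 in the first stage with $K\ge R_k$. At least $K+1>R_k$ models have value at least $\lambda$, so $\lambda<\alpha f_k$. Every model $m\in\mathcal M_{\rm all}$ with $f(m)\ge f_k$ then has $\alpha f(m)>\lambda$. By Lemma 7 it has been discovered, and it has been output by the end of line 6. The first $k$ outputs therefore occur in stages with $K<2R_k$, and the count in Theorem 9 applies. □

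## 6 Lower Bounds

We now show that Theorem 9 is optimal. As in Problem 2, an algorithm sees the instance only through the learner's answers and their values.

**Rule List Instances** The objective (1) can encode any ranking of small supports.

**Lemma 11.** Let $t_j=\{j\}$ for $j\in[J]$. Let $\mathcal G$ be a finite set of integer-valued functions $g$ on the subsets of $T$ of size at most $d$, each with $g(\emptyset)=0$. There are positive numbers $N,\rho,c$, and a training set of size $N$ for each $g\in\mathcal G$, with the following properties.

(a) For every $S\subseteq T$, each optimal list of at most $d$ rules from $S$ is *plain*: its itemsets are distinct, its rules have label 1, and its default is 0.

(b) A plain list with support $U$ has value $(c+g(U))/N$.

*Proof.* Identify $t_j$ with $j$. By Möbius inversion, $g(U)$ is an integer combination of the functions $\mathbb I(B\subseteq U)$ with $1\le|B|\le d$. By inclusion–exclusion,

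$$\mathbb I(B\subseteq U)=\sum_{\emptyset\ne x\subseteq B}(-1)^{|x|+1}\,\mathbb I(x\cap U\ne\emptyset).$$

So $g(U)=\sum_{x\neq\emptyset}w_x\mathbb I(x\cap U\ne\emptyset)$ for some integers $w_x$.

Take $|w_x|$ copies of each input $x$, with label 1 if $w_x>0$ and label 0 otherwise. Add copies of the empty input so that each label occurs exactly $n_0$ times, where $n_0$ is the same for all $g\in\mathcal G$. A plain list with support $U$ classifies $n_0+g(U)$ of these $2n_0$ examples correctly.

Let $M=2n_0+1$. Add $M$ positive copies of each input $\{j\}$, and $(J+1)M$ negative copies of the empty input. Let $N$ be the total number of examples, and put $\rho=M/N$.

Consider the contribution to $Nf(m)$ of these last examples together with the penalty. For a plain list it equals $(J+1)M$. For a list with default 0, each rule that is repeated or has label 0 lowers it by $M$. For a list with default 1, it is at most $JM$. Since $2n_0<M$, every list that is not plain is worse than the empty plain list. This proves (a), and (b) holds with $c=(J+1)M+n_0$. □

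In the instances below, $g$ has a unique maximizer among the subsets of size at most $d$ of each $S$. The learner returns the plain list with this support, with its rules in index order. This learner is exact and its values are positive, so it satisfies Assumption 1 for every $\alpha$.

**Number of Calls** The lower bound holds even if no order is required.

**Theorem 12.** Let $d\ge2$ and $k\ge4d$. Consider rule list instances with at most $d$ rules per list, an exact learner, and $|\mathcal M_{\rm all}|=k$. Suppose that a randomized algorithm, on each such instance, outputs the $k$ models within $n$ calls with probability at least $1/2$. Then

$$n\ge\left(\frac{k}{4d}\right)^{(d+1)/2}-1.$$

*Proof.* Put $a=\lfloor\sqrt{k/d}\rfloor$ and $s=k-2-(d-1)\binom a2$. Then $a\ge\sqrt{k/(4d)}$ and $s\ge k/2-2\ge k/4$.

Let $T$ consist of disjoint groups $G_1,\dots,G_{d-1}$ of size $a$ and further elements $y_1,\dots,y_s$. Define $g_0$ as follows:

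- the pairs lying inside a group receive distinct values above $2s+1$;
- $g_0(\{y_i\})=2(s-i+1)$ and $g_0(\emptyset)=0$;
- all other sets of size at most $d$ receive $-1$.

A *candidate* is a set $X$ consisting of one $y_i$ and one element from each group. There are $sa^{d-1}$ candidates. Let $g_X$ agree with $g_0$, except that $g_X(X)=g_0(\{y_i\})+1$. Apply Lemma 11 to $g_0$ and all the $g_X$. Under $g_X$, the supports in $\mathcal M_{\rm all}$ are the pairs inside groups, the sets $\{y_1\},\dots,\{y_s\}$, the empty set, and $X$. There are exactly $k$ of them.

A call $S$ receives the same answer and value under $g_X$ as under $g_0$, unless the answer under $g_X$ has support $X$. In that case $S\supseteq X$, and $S$ contains no pair inside a group and no $y_{i'}$ with $i'<i$. These conditions determine $X$ from $S$. So each call distinguishes at most one $g_X$ from $g_0$.

Fix the random bits and run the algorithm on $g_0$ with a budget of $n$ calls. For all but at most $n$ candidates, the run on $g_X$ is identical to this run. The first $k$ outputs of this run are correct for at most one $X$. The algorithm thus succeeds for at most $n+1$ candidates. Averaging over the random bits gives

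$$n+1\ge\frac{sa^{d-1}}2\ge\frac k8\left(\frac k{4d}\right)^{(d-1)/2}\ge\left(\frac k{4d}\right)^{(d+1)/2}.\qquad\square$$

Theorems 9 and 12 show that the optimal number of calls is $(\Theta(k/d))^{(d+1)/2}$ for all $d\ge2$ and $k\ge8d$, with absolute constants, for deterministic and randomized algorithms alike. The instances above have $R_k=k$, so the dependence on $R_k$ in Theorem 10 is optimal as well.

**Approximation Ratio** No factor better than $\alpha$ is possible with a number of calls that depends only on $k$ and $d$.

**Proposition 13.** Let $0\le\alpha<\beta\le1$, and let $J$ be a multiple of $d$. Suppose that an algorithm is $\beta$-correct with probability at least $1/2$ for every objective and learner satisfying Assumption 1 with ratio $\alpha$. Then its first output needs at least $\frac12(J/d)^d-1$ calls in the worst case.

*Proof.* Use the construction of Theorem 12 with $a=s=J/d$. Let the models be the sets of size at most $d$, and let the learner maximize $g_X$. Define the objective by $f(X)=1$, by $f(U)=\alpha$ if $g_0(U)>0$, and by $f(U)=0$ otherwise.

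Every nonempty answer has value at least $\alpha$. The answer is empty only if all available models have value 0. Hence Assumption 1 holds. Since $\beta f(X)$ exceeds every other value, sufficiency forces the first output to be $X$. As in Theorem 12, for fixed random bits, $n$ calls achieve this for at most $n+1$ of the $(J/d)^d$ candidates. □

**The Earlier Algorithm** The algorithm of Hara and Ishihata keeps triples $(m,S,F)$ in a heap ordered by $f(m)$, starting from $(\mathtt{Alg}(T),T,\emptyset)$. On extracting a triple, it outputs $m$ if $m$ is new. Then, for each $t\in\mathrm{supp}(m)\setminus F$ in turn, it inserts $(\mathtt{Alg}(S\setminus\{t\}),S\setminus\{t\},F)$ and adds $t$ to $F$.

**Proposition 14.** For every $k\ge2$, there is a rule list instance with $d=2$ and an exact learner on which this algorithm makes $2^k-1$ calls before its $k$-th output.

*Proof.* Let $T$ be the union of disjoint pairs $B_1,\dots,B_{k-1}$. Apply Lemma 11 with $g(B_i)=k-i$ and with $g=-1$ on all other nonempty sets.

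By induction, a triple at depth $i$ of the search tree has $F\subseteq B_1\cup\dots\cup B_i$, and its set $S$ lacks exactly one element from each of these $i$ pairs and nothing else. For $i<k-1$, its model has support $B_{i+1}$, so it has two children. At depth $k-1$ the support is empty.

The empty model is the worst of the $k$ models, so it is output only after all triples of smaller depth have been extracted. By then, all $2^k-1$ triples have been created, each by one call. □

On the same instance, Algorithm 1 makes $O(k^{3/2})$ calls.

## 7 Conclusion

We have strengthened the $\alpha$-correctness theorem of Hara and Ishihata by attaining the same guarantee with $(O(\lceil k/d\rceil))^{(d+1)/2}$ calls to the learner. The number of calls is optimal up to the constant in the base, and the factor $\alpha$ cannot be improved at this cost. The same search gives the exact order for arbitrary objectives, at a cost governed by the number of nearly optimal models.

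Our results concern worst-case call counts, and the lower bounds do not apply to algorithms that inspect the data or modify the learner. The algorithm stores its seeds explicitly. It remains open whether the optimal number of calls can be reached with memory, and time per call, polynomial in $k$, $d$ and $J$.
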